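# How many projections does the cutting step of a bilevel projection method need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods of Solodov–Svaiter type for bilevel variational inequalities project a point $w$ onto the intersection of the feasible set $C$ with a half-space. We determine the worst-case number of projections onto $C$ needed to compute this step with relative error $\varepsilon$. We assume that $C$ is accessible only through its projection, that $w\in C$, and that a point of $C$ strictly inside the half-space is known. Let $\rho$ bound the ratio of the distance between these two points to the smaller of their distances from the cutting hyperplane. The number is of order $\log\log\rho+\log(1/\varepsilon)$ in every real Hilbert space of dimension at least three, and of order $\log\log\rho+\sqrt{\log(1/\varepsilon)}$ in the plane, for both deterministic and randomized methods. For deterministic planar methods and fixed $\rho$, it is asymptotic to $\sqrt{2\log_2(1/\varepsilon)}$. If the known point lies on the hyperplane and the dimension is at least three, no deterministic method can guarantee relative error $1/4$.

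**2020 Mathematics Subject Classification.** Primary 65K15; Secondary 47J25, 90C25, 68Q25.

**Keywords.** Bilevel variational inequality, Metric projection, Armijo stepsize, Oracle complexity

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is closed and convex, and $P_C$ is the metric projection. Given $M,F:H\to H$, the variational inequality problem (VIP) is to

$$\text{find } y^*\in C \text{ such that } \langle My^*,x-y^*\rangle\ge0,\quad\forall x\in C. \tag{1}$$

If $\Omega$ is its solution set, the bilevel problem (BVIP) is to

$$\text{find } x^*\in\Omega \text{ such that } \langle Fx^*,x-x^*\rangle\ge0,\quad\forall x\in\Omega. \tag{2}$$

Methods for these problems are often compared by their number of evaluations of $P_C$ per iteration. The extragradient method [6] uses two, and the subgradient extragradient method [2] uses one. Iusem and Svaiter [5] introduced a line search which needs no additional projections. Solodov and Svaiter [12] combined such a search with the following step:

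$$\begin{cases} y_n=P_C(w_n-\lambda_nMw_n),\\ t_n=w_n-\tau_n(w_n-y_n),\\ z_n=P_{H_n}(w_n),\quad H_n=\{x\in C:\langle Mt_n,x-t_n\rangle\le0\}.\end{cases} \tag{3}$$

Related cuts appear in [4, 16]. Tan and Cho [13] applied (3) to the BVIP, and Li and Wang [7] used it in inertial methods for quasi-monotone $M$. In Algorithm 3.1 of [7], the parameters satisfy $\ell\in(0,1)$ and $\lambda_n\mu<1$, and $\tau_n$ is the largest $\tau\in\{1,\ell,\ell^2,\dots\}$ such that

$$\langle Mw_n-M(w_n-\tau(w_n-y_n)),w_n-y_n\rangle\le\mu\|w_n-y_n\|^2. \tag{4}$$

The next iterate is $x_{n+1}=z_n-\alpha_n\gamma Fz_n$.

In [7], $H_n$ is called a half-space and an iteration is charged one projection onto $C$. However, $H_n$ is the intersection of a half-space with $C$. This raises a question: *if $C$ is available only through $P_C$, how many evaluations of $P_C$ does $z_n$ cost?*

A logarithmic upper bound follows from bisection on a Lagrange multiplier. See Usmanova et al. [14] for smooth constraints, and [17] for polyhedra cut by a hyperplane. Supporting lines can accelerate related computations, as in the work of Radzik [10] and Pang [9]. Gross and Johnson [3] studied minimax search for a zero of a convex function, and Rote [11] analyzed slope bisection for approximating convex curves. We know of no earlier lower bound for the question above that allows arbitrary projection queries.

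We answer it for $w_n\in C$ and $\tau_n<1$. Write $N_d(\rho,\varepsilon)$ for the optimal number of evaluations in dimension $d$, where $\varepsilon$ is the relative error and $\rho$ is the condition number in (A3) below. We prove that

$$1+N_d(\rho,\varepsilon)\asymp\log\log\rho+\begin{cases}\sqrt{\log(1/\varepsilon)},&d=2,\\ \log(1/\varepsilon),&3\le d\le\infty,\end{cases}$$

and that randomization does not change this order. Thus bisection on a logarithmic scale is optimal in order from dimension three onward. In the plane it is beaten by a new method, whose leading constant is optimal among deterministic methods. The lower bounds use the resisting oracle idea of Nemirovsky and Yudin [8] and the averaging argument of Yao [15]. They hold already for affine strongly monotone $M$.

Section 2 describes the model. Section 3 contains two algorithms and the matching lower bounds. Section 4 realizes the hard instances as steps of (3) and treats $\tau_n=1$. Section 5 concludes.

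## 2. Preliminaries

We write $\log$ for the logarithm to base two and $B(o,R)$ for a closed ball. An *instance* consists of $C$, an affine function $h(x)=\langle a,x\rangle-b$ with $\|a\|=1$, and two points $w,y\in C$ with $h(w)>0\ge h(y)$. Put

$$S=\{x:h(x)\le0\},\qquad z^*=P_{C\cap S}(w),\qquad D=\|w-z^*\|.$$

**Definition 2.1.** A *method* receives $h,w,y$, but not $C$. It chooses points $q_1,q_2,\dots\in H$ adaptively, receives $P_Cq_i$ at the cost of one *call* each, and returns a point $z$. All other computations are free. It *succeeds* if $\|z-z^*\|\le\varepsilon D$.

**Lemma 2.2.** [1] *For $q,q'\in H$ the following hold.*

(i) *$x=P_Cq$ if and only if $x\in C$ and $\langle q-x,x'-x\rangle\le0$ for all $x'\in C$.*

(ii) *$\|P_Cq-P_Cq'\|^2\le\langle q-q',P_Cq-P_Cq'\rangle$. In particular, $P_C$ and $I-P_C$ are nonexpansive.*

Part (i) has two immediate consequences. If $x=P_Cq$, then

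$$P_C(x+s(q-x))=x,\quad\forall s\ge0, \tag{5}$$

$$P_{C'}q=x\quad\text{for every closed convex } C' \text{ with } x\in C'\subset C. \tag{6}$$

## 3. Main results

We work under the following assumptions.

(A1) $H$ has dimension $d\in\{2,3,\dots,\infty\}$, and $C\subset H$ is closed and convex.

(A2) $w,y\in C$ and $h(w)>0>h(y)$.

(A3) The numbers $\rho\ge3$ and $\varepsilon\in(0,1/2]$ are known, and $\|w-y\|\le\rho\min\{h(w),-h(y)\}$.

Let $N_d(\rho,\varepsilon)$ be the least $N$ such that some deterministic method, making at most $N$ calls, succeeds on all these instances. Define $N_d^{\rm ran}(\rho,\varepsilon)$ in the same way for randomized methods that succeed with probability at least $2/3$ on each instance. Clearly $N_d^{\rm ran}\le N_d$.

**Remark 3.1.** Consider (3) with $w_n\in C$, $r=w_n-y_n\ne0$ and $\tau_n<1$. Lemma 2.2(i) and (4) give $\langle Mt_n,r\rangle\ge(\lambda_n^{-1}-\mu)\|r\|^2$. Take

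$$h(x)=\frac{\langle Mt_n,x-t_n\rangle}{\|Mt_n\|},\qquad w=w_n.$$

Take $y=2t_n-w_n$ if $\tau_n\le1/2$, and $y=y_n$ otherwise. Then $z^*=z_n$, and (A2) and (A3) hold with

$$\rho=\frac{3\|Mt_n\|}{(1-\ell)(\lambda_n^{-1}-\mu)\|w_n-y_n\|}.$$

For the upper bounds, we translate and rescale so that $b=0$ and $h(w)=1$. We write $\kappa=-h(y)$.

---

**Algorithm 3.1** Bisection of the multiplier on a logarithmic scale.

**Initialization.** Given $\bar w\in H$, $T\ge2$ and $\delta\in(0,1/2]$, write $x(\sigma)=P_C(\bar w-\sigma a)$. Set $\sigma_-=1$ and $\sigma_+=T$.

**Step 1.** If $\ln(\sigma_+/\sigma_-)\le\delta$, return $\sigma=\sigma_-$ and $x(\sigma)$.

**Step 2.** Put $\sigma=\sqrt{\sigma_-\sigma_+}$. If $h(x(\sigma))=0$, return $\sigma$ and $x(\sigma)$.

**Step 3.** Replace $\sigma_-$ by $\sigma$ if $h(x(\sigma))>0$, and replace $\sigma_+$ by $\sigma$ otherwise. Go to Step 1.

---

**Lemma 3.2.** *Suppose that $h(z^*)=0$ and $x(\sigma^*)=z^*$ for some $\sigma^*\in[1,T]$. Then Algorithm 3.1 makes at most $\log(\delta^{-1}\ln T)+2$ calls. Its output satisfies either $x(\sigma)=z^*$, or*

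$$h(x(\sigma))>0,\qquad(1-\delta)\sigma^*\le\sigma\le\sigma^*,\qquad\|x(\sigma)-z^*\|\le\delta\|\bar w-z^*\|.$$

*Proof.* By Lemma 2.2(ii),

$$\|x(\sigma)-z^*\|^2\le(\sigma^*-\sigma)h(x(\sigma)).$$

Hence either $x(\sigma)=z^*$, or $h(x(\sigma))$ is nonzero and has the sign of $\sigma^*-\sigma$. So $\sigma^*$ stays in $[\sigma_-,\sigma_+]$. Each round halves $\ln(\sigma_+/\sigma_-)$, which gives the number of calls. On stopping in Step 1, we have $s:=\sigma/\sigma^*\in[1-\delta,1]$. By (5),

$$z^*=P_C\big((1-s)z^*+s\bar w-\sigma a\big).$$

Nonexpansiveness now gives $\|x(\sigma)-z^*\|\le(1-s)\|\bar w-z^*\|$. □

**Theorem 3.3.** *Under* (A1)–(A3), *Algorithm 3.1 with $\bar w=w$, $T=\rho^2$ and $\delta=\varepsilon$ succeeds within*

$$\log\log\rho+\log(1/\varepsilon)+3$$

*calls. Its output $z$ belongs to $C$ and satisfies*

$$\|z-x'\|^2\le\|w-x'\|^2-(1-\varepsilon)^2D^2,\quad\forall x'\in C\cap S. \tag{7}$$

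*Proof.* Write $x=x(\sigma)$. Lemma 2.2(i), tested at $y$, gives

$$\sigma(h(x)+\kappa)\le\langle w-x,x-y\rangle\le\tfrac14\|w-y\|^2\le\tfrac14\rho^2\kappa.$$

Thus $h(x(\rho^2))<0$, whereas $h(x(0))=1$. By continuity, $h(x(\sigma^*))=0$ for some $\sigma^*\in(0,\rho^2)$. Nonexpansiveness gives $\sigma^*\ge1$.

Whenever $\sigma\ge0$ and $h(x)\ge0$, we have

$$\langle w-x,x'-x\rangle\le\sigma(h(x')-h(x))\le0,\quad\forall x'\in C\cap S. \tag{8}$$

For $\sigma=\sigma^*$, this shows that $x(\sigma^*)=z^*$. In particular $h(z^*)=0$, and Lemma 3.2 applies. Finally, (8) at the output and $\|w-z\|\ge(1-\varepsilon)D$ imply (7). □

Inequality (7) is the projection estimate used in [7, (28)], with a factor $(1-\varepsilon)^2$. One quarter of its decrease is therefore available for $\log\log\rho+4$ calls.

In the plane we can do better. Choose orthonormal coordinates $(u,p)$ with $h=u$, $w=(1,0)$ and $y=(-\kappa,y_2)$, where $y_2\ge0$. Put

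$$\nu(\varphi)=(\cos\varphi,\sin\varphi),\qquad\nu^\perp(\varphi)=(\sin\varphi,-\cos\varphi).$$

The next method chooses the depth of each query so that one answer does two things. It almost halves the uncertainty in the normal at $z^*$, and it supplies a supporting line near $z^*$.

---

**Algorithm 3.2** Simultaneous search for the point and its normal in the plane.

**Initialization.** Let $K\ge2$ be the least integer such that $K(K-1)/2-K\log(2K)\ge\log(1/\varepsilon)$.

**Step 1.** If $P_C(0,0)=(0,0)$, return $(0,0)$.

**Step 2.** Run Algorithm 3.1 with $\bar w=(1,-1)$, $T=\rho^3$ and $\delta=1/128$, obtaining $\sigma$ and $(u,p)$. If $u=0$, return $(u,p)$. Otherwise let $\varphi_0$ be the polar angle of $(\sigma-1+u,\,1+p)$, and put

$$z_0=(0,p),\qquad E_0=\frac{1+p}{2},\qquad\beta_0=\frac{\sin\varphi_0}{20}.$$

**Step 3.** For $j=0,\dots,K-1$, compute

$$L_j=KE_j/\beta_j,\qquad q_j=z_j-L_j\nu(\varphi_j),\qquad x_j=P_Cq_j.$$

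If $h(x_j)=0$, return $x_j$. Otherwise let $z_{j+1}$ be the point of $\{h=0\}$ with $\langle x_j-q_j,z_{j+1}-x_j\rangle=0$, and put

$$\varphi_{j+1}=\varphi_j-\operatorname{sign}(h(x_j))\Big(\frac12-\frac1K\Big)\beta_j,\qquad\beta_{j+1}=\Big(\frac12+\frac1K\Big)\beta_j,\qquad E_{j+1}=2K\,2^{-j}E_j.$$

**Step 4.** Return $z_K$.

---

**Theorem 3.4.** *Under* (A1)–(A3) *with $d=2$, Algorithm 3.2 is well defined and succeeds within*

$$\log\log\rho+\sqrt{2\log(1/\varepsilon)}+O(\log\log(4/\varepsilon))$$

*calls, where the implied constant is absolute.*

*Proof.* If $(0,0)\in C$, then $z^*=(0,0)$. Assume otherwise. The section $C\cap\{h=0\}$ contains the point where $[w,y]$ crosses this line. Since $h(z^*)=0$, we get $z^*=(0,c)$, where $c\in(0,y_2]$ is the lowest height in the section.

The convex function $u\mapsto\inf\{p:(u,p)\in C\}$ is finite at $0$, an interior point of its domain. It therefore has a subgradient $-s$ there, so that $C\subset\{su+p\ge c\}$. Testing at $w$ and $y$ gives $c\le s\le y_2/\kappa\le\rho$. Let $\varphi^*\in(0,\pi/2)$ be the polar angle of $(s,1)$.

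**Claim 1.** *Step 2 either returns $z^*$ or produces data with $E_0\le D$ for which*

$$\|z_j-z^*\|\le E_j,\qquad|\varphi_j-\varphi^*|\le\beta_j \tag{9}$$

*holds at $j=0$.*

Put $G=1+c$ and $\sigma^*=1+sG$. Since $c\le\rho$, we have $\sigma^*\in[1,\rho^3]$. Moreover,

$$n^*:=z^*-(\bar w-\sigma^*a)=(\sigma^*-1,G)=G(s,1).$$

Hence $x(\sigma^*)=z^*$, and Lemma 3.2 applies. Unless $z^*$ is returned, we have $u>0$ and

$$|\sigma-\sigma^*|\le\delta\sigma^*,\qquad u\le\sqrt2\,\delta G,\qquad|p-c|\le\sqrt2\,\delta G.$$

The vector $n=(\sigma-1+u,1+p)$ thus lies in the open first quadrant, and

$$\begin{aligned}|\det(n,n^*)|&=|(\sigma-\sigma^*+u)G-(p-c)(\sigma^*-1)|\\&\le(1+\sqrt2)\,\delta G\,(G+\sigma^*-1)\le(2+\sqrt2)\,\delta G\|n^*\|.\end{aligned}$$

Using $\|n\|=(1+p)/\sin\varphi_0$ and $1+p\ge0.98G$, we obtain

$$|\varphi_0-\varphi^*|\le\frac\pi2|\sin(\varphi_0-\varphi^*)|\le\frac\pi2\cdot3.5\,\delta\sin\varphi_0\le\beta_0.$$

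Also $|p-c|\le E_0\le0.51G\le\sqrt{1+c^2}=D$.

**Claim 2.** *If* (9) *holds for some $j<K$, then the next round either returns $z^*$ or gives* (9) *for $j+1$.*

Drop the index $j$ from $E,L,\beta,q,x$. Note that $\beta\le\beta_0\le1/20$. The point $q^*=z^*-L\nu(\varphi^*)$ projects onto $z^*$, and

$$\|q-q^*\|\le E+L\beta\le2KE=2L\beta.$$

By Lemma 2.2(ii),

$$\|x-z^*\|\le2KE,\qquad\|(x-q)-L\nu(\varphi^*)\|\le2L\beta.$$

Consequently $x-q=L'\nu(\psi)$, where

$$L'\ge0.9L,\qquad|\sin(\psi-\varphi^*)|\le2\beta,\qquad|\psi-\varphi^*|\le3\beta.$$

If $x=z^*$, we are done. Otherwise write $x-z^*=\zeta\nu^\perp(\omega)$ with $\zeta\ne0$ and $|\omega-\varphi^*|\le\pi/2$. The supporting inequalities at $z^*$ and at $x$ give

$$\zeta\sin(\omega-\varphi^*)\ge0\ge\zeta\sin(\omega-\psi).$$

Thus $\varphi^*\le\omega\le\psi$ if $\zeta>0$, and $\psi\le\omega\le\varphi^*$ if $\zeta<0$. In both cases, $\psi$ and $\omega$ are within $4\beta$ of $\varphi_j$ and within $4\beta_0$ of $\varphi_0$. Their sines are therefore at least $16\beta_0$. In particular, $h(x)=\zeta\sin\omega$ is nonzero and has the sign of $\zeta$.

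Suppose that $\zeta>0$. Then

$$L'\sin(\varphi_j-\psi)=\langle x-z_j,\nu^\perp(\varphi_j)\rangle\ge\zeta\cos(\omega-\varphi_j)-E\ge-E.$$

Since $E/L'\le\beta/(0.9K)$ and $|\psi-\varphi_j|\le1/5$, it follows that $\varphi^*\le\psi\le\varphi_j+2\beta/K$. Hence

$$\varphi^*\in[\varphi_j-\beta,\ \varphi_j+2\beta/K].$$

This interval has center $\varphi_{j+1}$ and half-length $\beta_{j+1}$. The case $\zeta<0$ is symmetric.

As $\sin\psi>0$, the point $z_{j+1}$ is well defined. Write $z_{j+1}-z^*=(0,\Delta)$. Then

$$\Delta\sin\psi=\langle\nu(\psi),x-z^*\rangle=\zeta\sin(\omega-\psi).$$

Since $\beta/\beta_0=2^{-j}(1+2/K)^j\le8\cdot2^{-j}$, we conclude that

$$|\Delta|\le\frac{2KE\cdot2\beta}{16\beta_0}\le2K\,2^{-j}E=E_{j+1}.$$

**Claim 3.** *The error and the number of calls are as stated.*

By Claims 1 and 2,

$$\|z_K-z^*\|\le E_K\le(2K)^K2^{-K(K-1)/2}D\le\varepsilon D.$$

Steps 1 and 2 use $\log\log\rho+O(1)$ calls, and Step 3 uses at most $K$. The inequality defining $K$ holds as soon as $K-1-2\log(2K)\ge\sqrt{2\log(1/\varepsilon)}$. This proves the bound. □

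We turn to lower bounds. Consider a complete binary tree of depth $m\ge1$. Attach a closed convex set $C_v$ to each node $v$, so that each child's set is contained in its parent's. Suppose that the leaves give instances satisfying (A1)–(A3), all with the same $h,w,y$. Define

$$U_v=\{q:\ P_{C_v}q\notin C_{v'}\text{ for some leaf } v' \text{ at or below } v\}.$$

By (6), a query outside $U_v$ has the same answer at all leaves at or below $v$.

**Lemma 3.5.** *Suppose that $U_{v^+}\cap U_{v^-}=\emptyset$ for all siblings $v^\pm$, and that no output succeeds for two sibling leaves. Then $N_d\ge m$ and $N_d^{\rm ran}\ge m/6$.*

*Proof.* Start at the root. For each query $q$, move to a child $v$ with $q\notin U_v$ and answer $P_{C_v}q$. After fewer than $m$ calls, two sibling leaves agree with all answers. A deterministic method fails on one of them.

Now fix the random choices of a randomized method making at most $N$ calls, and choose a leaf uniformly. For each query $q$, reveal further edges of the path to this leaf until reaching a node $v$ with $q\notin U_v$. Each revealed edge ends this process with conditional probability at least $1/2$. The expected total number of revealed edges is therefore at most $2N$, and all $m$ edges are revealed with probability at most $2N/m$.

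If some edge remains unrevealed, the output is determined by the revealed edges, while the last edge is still uniform. Success then has conditional probability at most $1/2$. The overall success probability is at most $1/2+N/m$. Averaging over the random choices of the method gives $N\ge m/6$. □

Two of our trees are obtained by repeatedly cutting off the vertex of a cone. Write points of $\mathbb R^d$ as $(\xi,p)$ with $\xi\in\mathbb R^{d-1}$, and put

$$h(\xi,p)=\xi_1,\qquad w=(2e_1,-1),\qquad y=(-2e_1,3).$$

Each node carries a radius $R>0$ and a function

$$V(\xi)=c+\langle s,\xi-o\rangle+\alpha\|\xi-o\|,\qquad\alpha>0,$$

with vertex $A=(o,c)$. At the root, take $o=0$, $c=0$, $s=-e_1$, $\alpha=1/2$ and $R=1/20$. Fix $\theta\in(0,1/4]$, and write $\eta=\theta R/5$ at each node. The data of each child, marked by primes, are required to satisfy

$$\|o'-o\|\le\eta,\quad\alpha\eta\le c'-V(o')\le2\alpha\eta,\quad\|s'-s\|+\alpha'\le(1-\theta)\alpha,\quad R'\le\eta/4. \tag{10}$$

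Let $g_v$ be the maximum of the functions on the path from the root to $v$, and let $C_v$ be its epigraph.

**Lemma 3.6.** *Under* (10), *every node $v$ has the following properties.*

(i) *$C_v$ gives an instance with $\rho=3$. Moreover, $\|o\|\le1/20$, $|c|\le3/40$ and $\|s+e_1\|\le1/2$.*

(ii) *Every $q\in U_v$ has the form $q=x+t(s'',-1)$, where $\|x-A\|\le2R$, $t\ge0$ and $\|s''-s\|\le\alpha$.*

(iii) *If $o_1=0$ and $s_i=-o_i/(1+c)$ for $i\ge2$, then $z^*=A$ and $D<3$.*

*Proof.* The balls $B(s,\alpha)$ decrease along each path. Hence $\|s+e_1\|\le1/2$, and all the functions $V$ are $3/2$-Lipschitz. From (10) and the triangle inequality,

$$\alpha\eta-2\alpha\|\xi-o'\|\le V'(\xi)-V(\xi)\le4\alpha\eta-\theta\alpha\|\xi-o'\|.$$

Thus $V'\ge V$ on $B(o',2R')$, and $V'\le V$ wherever $\|\xi-o\|\ge R$. Also $B(o',2R')\subset B(o,R)$. Induction gives two facts:

* $g_v=V$ on $B(o,2R)$;
* $g_{v'}(\xi)=g_v(\xi)$ whenever $v'$ is below $v$ and $\|\xi-o\|\ge R$.

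By convexity and the values on the boundary of $B(o,R)$, it follows that

$$c-\tfrac32R\le g_v\le g_{v'}\le c+\tfrac32R\quad\text{on } B(o,R). \tag{11}$$

Applied at the root, these facts give the bounds on $o$ and $c$ and show that $w,y\in C_v$. Since $h(w)=-h(y)=2$ and $\|w-y\|<6$, part (i) follows.

For $q\in U_v$, the point $x=(\xi,p)=P_{C_v}q$ satisfies $g_v(\xi)\le p<g_{v'}(\xi)$ for some leaf $v'$. Hence $\|\xi-o\|<R$, and (11) gives $\|x-A\|\le2R$. Near $x$, the set $C_v$ is the epigraph of $V$, whose subgradients lie in $B(s,\alpha)$. This proves (ii).

Under the hypothesis of (iii),

$$w-A=(1+c)(s,-1)+\big(2-(1+c)s_1\big)(e_1,0).$$

The two terms are outward normals at $A$ to $C_v$ and to $S$, respectively. So $z^*=A$, and (i) gives $D<3$. □

**Theorem 3.7.** *Let $\rho\ge3$, $0<\varepsilon\le1/2$, and let $m\ge1$ be an integer. Then $N_d(\rho,\varepsilon)\ge m$ and $N_d^{\rm ran}(\rho,\varepsilon)\ge m/6$ in each of the following cases:*

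(a) *$d\ge2$ and $m(m-1)/2+m\log(1600m)\le\log(1/(6\varepsilon))$;*

(b) *$d\ge3$ and $400^m\le1/(3\varepsilon)$;*

(c) *$d\ge2$ and $(m+4)2^m+1\le\log\rho$.*

*Proof.* Replacing $C$ by $C\times\{0\}$ transfers a lower bound to any larger dimension. We verify the hypotheses of Lemma 3.5 in the smallest dimension of each case. Each time, a linear functional $f$ will separate $U_{v^+}$ from $U_{v^-}$.

**Claim 1.** *The conclusion holds in case* (a).

Take $d=2$ and $\theta=1/(4m)$. Keep $o=0$, and define the children by

$$c^+=c+\alpha\eta,\quad c^-=c+2\alpha\eta,\quad s^\pm=s\pm\alpha/2,\quad\alpha'=(\tfrac12-\theta)\alpha,\quad R'=\alpha\eta/20.$$

These data satisfy (10). The functional $f(\xi,p)=\xi+sp$ has norm at most $2$. If $|s''-s^\pm|\le\alpha'$, then $\pm f(s'',-1)=\pm(s''-s)\ge0$. Lemma 3.6(ii) therefore gives

$$f\ge f(A^+)-4R'\ \text{ on } U_{v^+},\qquad f\le f(A^-)+4R'\ \text{ on } U_{v^-}.$$

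Since $f(A^+)-f(A^-)=-s\alpha\eta\ge\alpha\eta/2>8R'$, these sets are disjoint.

At depth $j\le m$ we have $\alpha_j=2^{-j-1}(1-2\theta)^j\ge2^{-j-2}$, and $R_{j+1}=\theta\alpha_jR_j/100$. By Lemma 3.6(iii), the solutions at sibling leaves are at distance

$$20R_m\ge(1600m)^{-m}2^{-m(m-1)/2}\ge6\varepsilon.$$

As $D<3$ for both leaves, no output succeeds for both.

**Claim 2.** *The conclusion holds in case* (b).

Take $d=3$ and $\theta=1/4$. Define the children by

$$o^\pm=o\pm\eta e_2,\qquad c^\pm=V(o^\pm)+\alpha\eta,\qquad s^\pm=\Big(s_1\pm\frac\alpha2,\ -\frac{o_2^\pm}{1+c^\pm}\Big),$$

with $\alpha'=\alpha/400$ and $R'=R/400$. At every node, $R=\alpha/10$ and $\eta=\alpha/200$.

We check (10) inductively. Lemma 3.6(i) at the parent gives $|s_2|\le1/18$. Since $c^\pm=c\pm s_2\eta+2\alpha\eta$, we have $|c^\pm-c|\le2\eta$ and $|c^\pm|\le1/10$. Therefore

$$|s_2^\pm-s_2|\le\frac{\eta}{0.9}+\frac{2\eta}{20\cdot0.81}\le\frac{\alpha}{100}.$$

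It follows that $\|s^\pm-s\|+\alpha'\le3\alpha/4$. The other conditions in (10) are immediate.

Let $f(\xi,p)=\xi_1+\xi_2+(s_1+s_2)p$. We have $|s_1+s_2|\le2$, so $\|f\|\le3$. If $\|s''-s^\pm\|\le\alpha'$, then

$$\pm f(s'',-1)\ge\frac\alpha2-\frac\alpha{100}-2\alpha'>0.$$

Furthermore,

$$f(A^+)-f(A^-)=2\eta\big(1+(s_1+s_2)s_2\big)\ge\eta>12R'.$$

By Lemma 3.6(ii), $U_{v^+}$ and $U_{v^-}$ are disjoint. By Lemma 3.6(iii), the solutions at sibling leaves are at least $2\eta_{m-1}=2\cdot400^{-m}\ge6\varepsilon$ apart, and $D<3$. So no output succeeds for both.

**Claim 3.** *The conclusion holds in case* (c).

Use coordinates $(u,p)$ in the plane. Put

$$\Lambda=2^{m+4},\qquad h=u,\qquad w=(1,0),\qquad y=(-1,\Lambda^{2^m}).$$

The root carries the set $\{u\ge-1,\ p\ge0\}$ and the interval $[0,2^m]$. Consider a node at depth $j-1$ whose interval has midpoint $k$, an integer. Its child $v^+$ receives the upper half of the interval, and $v^-$ receives the lower half. The set $C_{v^\pm}$ is obtained by adding the constraint

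$$p\ge\Lambda^k(\pm2^{-j}-u). \tag{12}$$

All leaves contain $w$ and $y$, and $\|w-y\|\le2\Lambda^{2^m}\le\rho$. Earlier constraints with sign $+$ have exponents at most $k-1$. Earlier constraints with sign $-$ have exponents at least $k+1$.

Put $f(u,p)=-u+\Lambda^kp$. On the outward normal $-(\Lambda^{k'},1)$ of a constraint with exponent $k'$, it takes the value $\Lambda^{k'}-\Lambda^k$.

Let $q\in U_{v^+}$ and $x=(u,p)=P_{C_{v^+}}q$. Since $x$ violates a later constraint and $p\ge0$, we have $u<2^{-j-1}$. Then (12) gives $p>8\Lambda^{k-1}$. So $p\ge0$ and all constraints with exponent below $k$ are inactive at $x$. The functional $f$ is nonnegative on all remaining outward normals, including $(-1,0)$. Hence

$$f(q)\ge f(x)>8\Lambda^{2k-1}-1.$$

Now let $q\in U_{v^-}$ and $x=(u,p)=P_{C_{v^-}}q$. The violated later constraint has exponent at most $k-1$, so $p<2\Lambda^{k-1}$. Then (12) gives $-u<2^{-j}+2/\Lambda<2^{1-j}$. So $u\ge-1$ and all earlier constraints with sign $-$ are inactive at $x$. The functional $f$ is nonpositive on all remaining outward normals, including $(0,-1)$. Hence

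$$f(q)\le f(x)<2\Lambda^{2k-1}+1.$$

As $k\ge1$, the two sets are disjoint.

At a leaf, $z^*=(0,c)$, where $c\ge0$ is the lowest height of $C_v$ on $\{u=0\}$, and $D\le1+c$. For sibling leaves created with exponent $k$, we have $c^+\ge16\Lambda^{k-1}$ and $c^-\le\Lambda^{k-1}$. Thus

$$c^+-c^->\tfrac12(1+c^+)+\tfrac12(1+c^-),$$

and no output succeeds for both. □

**Theorem 3.8.** *Under* (A1)–(A3), *with absolute implied constants,*

$$1+N_d^{\rm ran}\asymp1+N_d\asymp\log\log\rho+\begin{cases}\sqrt{\log(1/\varepsilon)},&d=2,\\\log(1/\varepsilon),&3\le d\le\infty.\end{cases}$$

*Moreover, for fixed $\rho$ and $\varepsilon\to0$,*

$$N_2(\rho,\varepsilon)=\sqrt{2\log(1/\varepsilon)}+O(\log\log(1/\varepsilon)).$$

*For fixed $\varepsilon$ and $\rho\to\infty$, we have $N_d(\rho,\varepsilon)=(1+o(1))\log\log\rho$ in every dimension $d\ge2$.*

*Proof.* The upper bounds are Theorems 3.3 and 3.4. For small $\varepsilon$ or large $\rho$, respectively, the three cases of Theorem 3.7 allow

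$$m=\sqrt{2\log(1/\varepsilon)}-O(\log\log(1/\varepsilon)),\qquad m=\Big\lfloor\frac19\log\frac1{3\varepsilon}\Big\rfloor,\qquad m=(1-o(1))\log\log\rho.$$

The maximum of two lower bounds is at least half their sum. Bounded ranges of the parameters are covered by the added $1$. □

## 4. Examples

**Example 4.1.** Every instance used in Theorem 3.7 occurs in (3) with an affine strongly monotone operator that reveals nothing further about $C$.

These instances satisfy $h(w)=-h(y)$. Fix $\ell=1/2$ and $\lambda,\mu>0$ with $\lambda\mu<1$. Put $r=w-y$ and $t=(w+y)/2$, and define

$$\beta=\frac{(\lambda^{-1}-3\mu/4)\|r\|^2}{\langle a,r\rangle}>0,\qquad k=2\Big(\frac r\lambda-\beta a\Big)-\frac{3\mu}2r.$$

Then $k\perp r$. Set

$$Qx=\frac{3\mu}2x+\frac{\langle r,x\rangle k-\langle k,x\rangle r}{\|r\|^2},\qquad Mx=\frac r\lambda+Q(x-w).$$

The operator $M$ is $3\mu/2$-strongly monotone and depends on the instance only through $a,w,y$. For $w_n=w$ and $\lambda_n=\lambda$, we get $y_n=P_Cy=y$. The test (4) rejects $\tau=1$ and accepts $\tau=1/2$. Finally $Mt=\beta a$, so $H_n=C\cap S$ and $z_n=z^*$.

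If instead $h(y)=0$, choose $\beta>0$ with $\beta\langle a,r\rangle=(\lambda^{-1}-\mu/2)\|r\|^2$. In the same way, take $Q$ to be $(\mu/2)I$ plus a skew operator, with $Qr=r/\lambda-\beta a$. Then $\tau_n=1$, $My=\beta a$, and again $z_n=z^*$.

**Example 4.2.** The strict inequality $h(y)<0$ cannot be dropped. *If $d\ge3$ and $\varepsilon\le1/4$, no deterministic method stops and succeeds on all instances with $h(y)=0$.* By Example 4.1, this applies to (3) with $\tau_n=1$.

It suffices to use coordinates $(u,\xi)\in\mathbb R\times\mathbb R^2$, with $h=u$, $w=(1,e_1)$ and $y=0$. We answer the queries while maintaining a cone

$$C=\{u\ge0,\ u\ge\langle n_i,\xi\rangle\text{ for finitely many } i\}$$

that contains $w$ and all previous answers. We also maintain a nonempty open arc $J$ of unit vectors $e$ with $\langle e,e_1\rangle>0.9$ and $(0,e)\in C$. Initially $C=\{u\ge0\}$. Every answer will either be $0$ or have $u>0$.

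Given $q$, let $x=P_Cq$. If $x=0$ or $h(x)>0$, answer $x$. Otherwise $x=(0,\bar\xi)$ with $\bar\xi\ne0$. Choose $e\in J$ different from $\bar\xi/\|\bar\xi\|$, and put $n=\bar\xi/\|\bar\xi\|-e$. Then $\langle n,\bar\xi\rangle>0>\langle n,e\rangle$.

For small $\delta>0$, the cone $C_\delta=C\cap\{u\ge\delta\langle n,\xi\rangle\}$ contains $w$ and all previous answers. It also contains $x'=(\delta\langle n,\bar\xi\rangle,\bar\xi)$. By Lemma 2.2(i),

$$\|P_{C_\delta}q-x\|^2\le\|q-x'\|^2-\|q-x\|^2\to0\quad\text{as }\delta\to0.$$

So for small $\delta$, the point $P_{C_\delta}q$ has $\langle n,\xi\rangle>0$, and therefore $u>0$. Answer this point, replace $C$ by $C_\delta$, and shrink $J$ around $e$. Earlier answers remain valid by (6).

If the method never stops, it also never stops on the intersection of these cones, which is an admissible instance. If it stops, the current cone $C$ and the cone $C\cap\{u\ge\delta\|\xi\|\}$ give the same answers for small $\delta>0$. For the first, $\|z^*\|\ge\langle w,(0,e)\rangle>0.9$ for $e\in J$. For the second, $z^*=0$. In both cases $D\le\sqrt2$, and $2\varepsilon\sqrt2<0.9$. The output therefore fails for one of them.

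## 5. Conclusions

When $C$ is known only through $P_C$, the cutting step in (3) cannot be computed to arbitrary accuracy with a bounded number of projections. For a feasible base point and a shortened line-search step, its worst-case cost is given by Theorem 3.8. A fixed fraction of its Fejér decrease is much cheaper, by (7). For a unit line-search step in dimension at least three, even relative error $1/4$ cannot be guaranteed deterministically.

These results concern the evaluation of this step, not the total cost of solving the BVIP, and sets with known structure may allow faster procedures. For $d\ge3$ and fixed $\rho$, our deterministic bounds place the coefficient of $\log(1/\varepsilon)$ between $1/9$ and $1$. Its exact value is not determined here.
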